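# How Much Data Does Trust Need? The Sample Complexity of Auditing Priors in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that calibrate trust in an external causal prior score it against a graph fitted to the data. We ask how many observations are needed just to measure the prior's accuracy, with no obligation to find the graph. Consider a well-conditioned Gaussian structural VAR with $d$ variables, bounded degree and edge strength $w$. We prove that counting the prior's errors in each of $G$ groups, to within $\varepsilon d/G$, has minimax sample complexity

$$T\;\asymp\;\frac{\log(G/\varepsilon)}{w^{2}}+\frac{\log d}{w}.$$

Recovering the graph costs $w^{-2}\log d$. A global audit is therefore cheaper by a factor of order $\min\{\log d,1/w\}$, and costs the same as checking one prespecified edge. Auditing single nodes is no cheaper than recovery. The term $w^{-1}\log d$ comes from confounding: with fewer observations, no method can tell whether $d/10$ proposed edges are all real or all spurious, even though every variable is observed. The upper bound is attained in polynomial time from one trajectory, using soft edge labels that may be negative. Prior-independent labels in $[0,1]$ require the full recovery cost.

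## 1 Introduction

PRCD-MAP, due to Shan and Zhou [1], consumes a matrix of edge beliefs of unknown accuracy. It learns a trust temperature for each group of edges, or for each edge from its row and column. The learning signal is a cross-entropy between the tempered prior and soft labels taken from the fitted coefficients. The finite-sample guarantee assumes $T\gtrsim s^\star\log d$, with $s^\star$ the total number of edges, and relies on the fit being consistent.

A prior matters most when the data cannot yet produce a good fit. The weak-data experiment in [1] reports that the temperature still follows the prior's accuracy in that regime. Those priors, however, are generated by independent flips, and for a sparse graph the density of such a prior already reveals its accuracy. For a general prior the question remains: **can its accuracy be learned before the graph can, and at what resolution?**

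Our contributions:

- **The exact rate (Theorem 3).** We determine the sample complexity of an audit up to constants, jointly in the dimension, edge strength, number of groups and tolerance.
- **An audit without recovery (Theorem 1).** One matrix of signed labels, computed without seeing the prior, estimates any bounded linear function of the adjacency matrix. It can be substituted into the agreement loss of [1] (Corollary 4). Negative labels are essential (Proposition 5).
- **All real or all spurious (Theorem 2).** Below $c\,w^{-1}\log d$ observations, a sparse prior with precision one is indistinguishable from the same prior with precision zero. Having $d/10$ edges to average over does not help.

## 2 Related Work

The PC algorithm recovers sparse graphs under strong faithfulness [3]. For Gaussian polyforests the optimal sample size is of order $w^{-2}\log d$ [4], and allowing a constant fraction of errors typically leaves such rates unchanged [5]. The trust estimates in [1] and [2] both compare the prior with the output of structure learners.

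**Testing a given model.** Goodness-of-fit tests for Ising models and Bayesian networks [7, 8] measure statistical distance to a specified distribution. The closest work to ours is by Gangrade, Nazer and Saligrama [6], who test a fully specified Ising model against models whose graphs differ in many edges. They obtain dimension-free rates for uniform-weight forests and high-temperature ferromagnets, with tolerant versions for forests. A causal prior specifies no weights, and we estimate its distance to the truth. Theorem 2 shows that dimension-free rates are then impossible.

**Single entries and counts.** Ren, Sun, Zhang and Zhou [9] showed that one entry of a bounded-degree precision matrix has minimax error $T^{-1/2}+T^{-1}\log d$. This is the precedent for the shape of our rate. We show that the same rate governs adjacency in a DAG, where the separating set is unknown, and sums over all $d^2$ pairs. For the sums, the upper bound cannot afford a union bound over pairs, and the lower bound must hide order $d$ confounders at once. Counting nonzero means from independent Gaussian observations is studied in [10].

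**Borrowed tools.** Our estimator combines the PC statistic, CLIME [11] and the one-step correction of [12]. Using sign symmetry across data splits to account for false discoveries is the idea behind mirror statistics [13]. Lemma 9 iterates the Poincaré inequality in the spirit of [14]. Random matchings appear in the lower bounds of [7], and Lemma 10 uses Hoeffding's variance calculation for degenerate U-statistics.

## 3 Signed Labels: Auditing a Prior without Recovering the Graph

### 3.1 Problem Formulation

We observe $x_1,\dots,x_T\in\mathbb R^d$ from the stationary structural VAR

$$x_t=\sum_{r=0}^{K}W_r^\top x_{t-r}+\xi_t,\qquad \xi_t\ \text{i.i.d. } N(0,D).$$

Here $W_0$ is acyclic with unknown order, and $D$ is diagonal and unknown. The case $K=0$ is the cross-sectional model. The unrolled DAG has *sites* $(t,i)\in\mathbb Z\times[d]$, with an arrow $(t-r,i)\to(t,j)$ whenever $W_{r,ij}\ne0$.

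**Assumption 1 (The class $\mathcal M(d,w)$).** Fix $K\ge0$, $\Delta\ge4$ and $\kappa\ge2$, and let $0<w\le1$.

1. Every site has at most $\Delta$ neighbors.
2. The polynomial $B(z)=I-\sum_rW_rz^r$ satisfies $\|B(z)\|,\|B(z)^{-1}\|\le\kappa$ for all complex $|z|\le1$, and $\kappa^{-1}\le D_{jj}\le\kappa$.
3. Adjacent sites have partial correlation at least $w$ in absolute value, given any finite set of other sites.

Condition 3 is the adjacency part of strong faithfulness. Throughout, positive constants $c,C$ depend only on $(K,\Delta,\kappa)$.

As in [1], the prior $P\in[0,1]^{d\times d}$ does not specify lags. For $i\ne j$ and $0\le r\le K$, the *link* $(r,i,j)$ is the pair of sites $(-r,i)$ and $(0,j)$. Set $A_{ij}=1$ if some link $(r,i,j)$ joins adjacent sites, and $A_{ij}=0$ otherwise. Lagged edges are thus directed. An instantaneous edge counts in both directions, since its direction need not be identifiable. Diagonal entries are ignored, and the prior is fixed independently of the data.

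**Definition 1 (Audit complexity).** Given a partition of the ordered pairs into groups $\mathcal G_1,\dots,\mathcal G_G$, let

$$\mathrm{err}_g=\sum_{(i,j)\in\mathcal G_g}|P_{ij}-A_{ij}|=\sum_{(i,j)\in\mathcal G_g}\big[P_{ij}+(1-2P_{ij})A_{ij}\big].\tag{1}$$

Let $T^\star(G,\varepsilon)$ be the least $T$ for which every prior and every partition admit estimators satisfying

$$\mathbb P\big(\max_g|\widehat{\mathrm{err}}_g-\mathrm{err}_g|\le\varepsilon d/G\big)\ge\tfrac34\quad\text{throughout }\mathcal M(d,w).$$

For $G=1$ and binary $P$, the prior's accuracy is $1-\mathrm{err}_1/(d(d-1))$. The unknown part of (1) is $O(d)$ in total, so $\varepsilon$ is a relative error on the scale of the number of edges.

### 3.2 The Signed-Label Estimator

Take four blocks of $\lfloor T/8\rfloor$ consecutive times, separated by gaps of the same length. In each block, averages run over the $n=\lfloor T/8\rfloor-4K$ central times. Let $\Gamma$ be the covariance matrix of the sites in the window $\mathcal V=\{-K,\dots,K\}\times[d]$, and let $\widehat\Gamma^{(b)}$ be its empirical version on block $b$. Put

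$$\Lambda=\kappa^3,\qquad \bar w=w/\Lambda,\qquad \delta=C_0\sqrt{(\log d)/n},\qquad C_1=\Lambda\sqrt{\Delta^2+1},$$

where $C_0$ is a large constant. Fix an odd $C^2$ function $\psi:\mathbb R\to[-1,1]$ that equals $1$ on $[1/2,\infty)$.

**Pilot (block 1).** For each $j$, minimize $\|\omega\|_1$ over $\omega\in\mathbb R^{\mathcal V}$ subject to $\|\widehat\Gamma^{(1)}\omega-\mathbf e_{(0,j)}\|_\infty\le C_1\delta$, returning $0$ if this is infeasible. Zero the entries of magnitude at most $4C_1^2\delta$ and call the result $\widehat\omega_j$. Define the filtered series

$$y_{t,j}=\sum_{(r,i)\in\mathcal V}\widehat\omega_j(r,i)\,x_{t+r,i}.$$

**Screen (block 2).** Write $\Gamma_{uv\cdot S}=\Gamma_{uv}-\Gamma_{uS}\Gamma_{SS}^{-1}\Gamma_{Sv}$ for a partial covariance. A link with sites $u,v$ *passes* if $|\widehat\Gamma^{(2)}_{uv\cdot S}|>\bar w/2$ for every $S\subseteq\mathcal V\setminus\{u,v\}$ with $|S|\le\Delta$.

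**Replicate (blocks 3 and 4).** For a link $e=(r,i,j)$ and $b\in\{3,4\}$, compute

$$\theta^{(b)}_e=\widehat\omega_j(-r,i)+\widehat\omega_i(r,j)-Z_e^{(b)},\qquad Z^{(b)}_e=\frac1n\sum_{t\in\text{block }b}y_{t-r,i}\,y_{t,j}.$$

If no link of $(i,j)$ passes, set $\widehat A_{ij}=0$. Otherwise let $e$ be the passing link of smallest lag, and set

$$\widehat A_{ij}=\psi\big(\theta_e^{(3)}/\bar w\big)\,\psi\big(\theta_e^{(4)}/\bar w\big)\in[-1,1].$$

The audit substitutes $\widehat A$ for $A$ in the right side of (1). The running time is polynomial for fixed $\Delta$ and $K$.

False discoveries may vastly outnumber the true edges. A true edge reproduces its sign and receives the label $+1$. False discoveries receive labels of either sign, and these nearly cancel.

### 3.3 Theoretical Properties

Proofs are deferred to Appendix A. Below, $w_0$ is a small absolute constant and $d_0$ is a large one.

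**Theorem 1 (Accuracy of signed labels).** Suppose $d\ge2$ and $T\ge C(w^{-2}+w^{-1}\log d)$. For every model in $\mathcal M(d,w)$, all fixed $a_1,\dots,a_G\in[-1,1]^{d\times d}$ and every $h>0$,

$$\mathbb P\Big(\max_g|\langle a_g,\widehat A-A\rangle|>h\Big)\le\frac3{d^2}+\frac{CGd}{h}\,e^{-cTw^2}.$$

Moreover, $\mathbb P(\widehat A_{ij}\ne A_{ij})\le3d^{-2}+Ce^{-cTw^2}$ for each pair $(i,j)$.

**Theorem 2 (All real or all spurious).** Let $w\le w_0$, and fix $N$ disjoint pairs of variables, with $1\le N\le d/10$. There are two mixtures of models in $\mathcal M(d,w)$ such that all $N$ pairs are adjacent in every model of the first, and none is adjacent in any model of the second. The corresponding laws $Q_1,Q_0$ of $(x_1,\dots,x_T)$ satisfy

$$\mathrm{TV}(Q_0,Q_1)\le20\,d^{-1/2}e^{10wT}.$$

In particular, $\mathrm{TV}(Q_0,Q_1)\le20\,d^{-1/4}$ when $T\le(\log d)/(40w)$.

In the construction, every proposed pair has correlation $5w$, and a common cause explains either $2w$ or $3w$ of it. A spurious pair has one cause of each kind. A real pair has no common cause, or three of the same kind. The two cases agree when causes are examined one at a time, and the causes are hidden among order $d$ variables.

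**Theorem 3 (Sample complexity of an audit).** For $d\ge d_0$, $w\le w_0$, $1\le G\le d$ and $1/d\le\varepsilon\le1/25$,

$$c\Big(\frac{\log(G/\varepsilon)}{w^2}+\frac{\log d}{w}\Big)\le T^\star(G,\varepsilon)\le C\Big(\frac{\log(G/\varepsilon)}{w^2}+\frac{\log d}{w}\Big).\tag{2}$$

The lower bound holds when the groups split the columns as evenly as possible. Deciding one prespecified entry $A_{ij}$ with error probability at most $1/4$ has sample complexity of order $w^{-2}+w^{-1}\log d$.

For fixed $\varepsilon$, the costs compare as follows. The last row follows from Theorem 1 and the proof of Proposition 5.

| Task | Order of $T$ |
|---|---|
| Check one edge | $w^{-2}+w^{-1}\log d$ |
| Audit the whole prior | $w^{-2}+w^{-1}\log d$ |
| Audit $G$ groups | $w^{-2}\log(2G)+w^{-1}\log d$ |
| Audit each column | $w^{-2}\log d$ |
| Recover $A$, exactly or up to $d/25$ errors | $w^{-2}\log d$ |

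We now return to temperature learning. Let $u_{ij}$ be the clipped logit of $P_{ij}$, with $|u_{ij}|\le\bar u$, and let $g(i,j)$ be the group of $(i,j)$. With labels $Y$, the agreement loss of [1] is

$$\mathcal H(Y,\tau)=\sum_{i\ne j}\big[\log(1+e^{\tau_{g(i,j)}u_{ij}})-Y_{ij}\,\tau_{g(i,j)}u_{ij}\big].$$

It remains convex in $\tau$ when labels are negative.

**Corollary 4 (Calibration against the true graph).** Let $T$ be at least the upper bound in (2), and let $\mathcal R$ be any penalty, possibly data-dependent. Suppose $\widehat\tau$ minimizes $\mathcal H(\widehat A,\cdot)+\mathcal R$ over $[\tau_{\min},\tau_{\max}]^G$, where $\tau_{\min}\ge0$. With probability at least $3/4$,

$$\mathcal H(A,\widehat\tau)+\mathcal R(\widehat\tau)\le\inf_\tau\{\mathcal H(A,\tau)+\mathcal R(\tau)\}+2\bar u\,\tau_{\max}\,\varepsilon d.$$

**Proposition 5 (Necessity of negative labels).** Let $d\ge d_0$ and $w\le w_0$, and let $\widetilde A\in[0,1]^{d\times d}$ be computed from the data alone. Suppose that, for every binary prior and every model in $\mathcal M(d,w)$, substituting $\widetilde A$ in (1) gives the total error to within $d/25$ with probability at least $3/4$. Then $T\ge c\,w^{-2}\log d$.

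## 4 Conclusion and Limitations

The accuracy of a prior can be learned ahead of the graph, by more than a constant factor, exactly when edges are weak and the resolution is coarse: $w\to0$ and $G/\varepsilon=d^{o(1)}$. Separating direct edges from confounded ones costs $w^{-1}\log d$ at every resolution.

**Limitations.** (i) The estimator takes $w,K,\Delta,\kappa$ as inputs, and we do not determine the dependence on the last three. (ii) The rate is worst-case over priors. If only the precision of a sparse prior is wanted, our bounds match only for $w\gtrsim1/\log d$. (iii) Directions of instantaneous edges are not audited. (iv) The noise is Gaussian, and priors computed from the same data are excluded. (v) The constants are not optimized, and we report no experiments.

## Appendix A. Theoretical Analysis and Proofs

### A.1 Notation and Preliminaries

Unmarked norms are Euclidean or operator norms. Lemmas 6–8 assume the hypothesis of Theorem 1. By enlarging its constant, we may take $nw^2$ to be as large a constant, and $\delta^2/w$ as small a constant, as needed.

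**Covariance and precision.** Let $\mathsf B$ be the operator on $\ell^2(\mathbb Z\times[d])$ with $\xi=\mathsf B^\top x$, and let $\mathsf D$ be the covariance of $\xi$. The process has precision operator $\Omega=\mathsf B\mathsf D^{-1}\mathsf B^\top$ and covariance $\Sigma=\Omega^{-1}$. The spectra of $\Sigma$, $\Omega$ and $\Gamma$ lie in $[1/\Lambda,\Lambda]$.

An off-diagonal entry $\Omega_{uv}$ vanishes unless $u,v$ are adjacent or share a child. Each site has at most $\Delta^2$ such partners, all within $K$ time steps. Hence the column $\omega_j$ of $\Omega$ at $(0,j)$ is supported in $\mathcal V$ and satisfies $\Gamma\omega_j=\mathbf e_{(0,j)}$ and $\|\omega_j\|_1\le C_1$.

**Adjacent links.** Conditional variances are at least $1/\Lambda$. If a link joins adjacent sites $u,v$, then

$$|\Gamma_{uv\cdot S}|\ge\bar w\ \text{ for all }S,\qquad|\Omega_{uv}|\ge\bar w.\tag{3}$$

For the second bound, take a finite set $F$ containing the supports of columns $u$ and $v$ of $\Omega$. These are also columns of $(\Sigma_{FF})^{-1}$, so the partial correlation given $F\setminus\{u,v\}$ is $-\Omega_{uv}/\sqrt{\Omega_{uu}\Omega_{vv}}$.

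**Nonadjacent links.** If a link joins nonadjacent sites, one of them lies at time $0$ and is not an ancestor of the other. Its parent set $S$ lies in $\mathcal V\setminus\{u,v\}$, has size at most $\Delta$, and gives $\Gamma_{uv\cdot S}=0$.

**Gaussian inequalities.** Let $(U,V)\in\mathbb R^{2n}$ be centered Gaussian with covariance of norm at most $C$. The Hanson–Wright inequality [15] gives

$$\mathbb P\big(|\langle U,V\rangle-\mathbb E\langle U,V\rangle|>nt\big)\le2e^{-cn\min(t,t^2)}.\tag{4}$$

For large $C_0$, each event $\mathcal E_b=\{\|\widehat\Gamma^{(b)}-\Gamma\|_{\max}\le\delta\}$ therefore has probability at least $1-d^{-2}$. We also use the Poincaré inequality $\operatorname{Var}H\le L\,\mathbb E\|\nabla H\|^2$, valid for a Gaussian vector whose covariance has norm at most $L$.

### A.2 Supporting Lemmas

**Lemma 6 (Decoupling).** The joint law of the four blocks is within $d^{-2}$, in total variation, of the product of its marginals.

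*Proof.* Assume $K\ge1$, since otherwise the blocks are independent. Cauchy's formula gives $\|W_r\|\le\kappa+1$, so $\|B(z)^{-1}\|\le2\kappa$ for $|z|\le1+c$. Hence $x_t=\sum_{l\ge0}\Psi_l\xi_{t-l}$ with $\|\Psi_l\|\le Ce^{-cl}$.

Let $m=\lfloor T/8\rfloor$. The future $(x_t)_{t>m}$ depends on $(\xi_t)_{t\le0}$ only through the state $(x_{m-K+1},\dots,x_m)$. This state has covariance $\Gamma_0\succeq I/\Lambda$. Its conditional mean given $(\xi_t)_{t\le0}$ has covariance $\Gamma_1$ with $\|\Gamma_1\|\le Ce^{-cm}$. The mutual information across a gap is thus at most

$$-\tfrac12\log\det(I-\Gamma_0^{-1}\Gamma_1)\le Cd\,e^{-cm}.$$

Since $m$ is at least a large multiple of $\log d$, Pinsker's inequality applied at the three gaps proves the claim. ∎

**Lemma 7 (Second-order bias).** Let $\widehat\Omega$ be the operator whose column at $(t,j)$ is $\widehat\omega_j$ shifted by $t$. On $\mathcal E_1$, its support lies in that of $\Omega$, and $E=\widehat\Omega-\Omega$ satisfies $\|E\|\le C\delta$. For such a fixed pilot applied to an independent block, a link $e$ with sites $u,v$ has

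$$\mathbb E\,\theta_e=\Omega_{uv}-R_{uv},\qquad R=E^\top\Sigma E,\qquad\|R\|\le C\delta^2.$$

*Proof.* On $\mathcal E_1$ the vector $\omega_j$ is feasible. So the minimizer $\widetilde\omega$ has $\|\widetilde\omega\|_1\le\|\omega_j\|_1\le C_1$. Put $\eta=\widetilde\omega-\omega_j$. The $\ell_1$ comparison gives $\|\eta\|_1\le2\sqrt{\Delta^2+1}\,\|\eta\|$. The identity

$$\Gamma\eta=(\widehat\Gamma^{(1)}\widetilde\omega-\mathbf e_{(0,j)})-(\widehat\Gamma^{(1)}-\Gamma)\widetilde\omega$$

gives $\|\Gamma\eta\|_\infty\le2C_1\delta$. From $\|\eta\|^2/\Lambda\le\|\eta\|_1\|\Gamma\eta\|_\infty$ we obtain $\|\eta\|\le4C_1^2\delta$.

Thresholding therefore removes every entry outside the true support, and leaves errors of at most $8C_1^2\delta$. Each row and column of $E$ has at most $\Delta^2+1$ nonzero entries, so $\|E\|\le C\delta$.

Finally, $y=\widehat\Omega^\top x$ has covariance $\Omega+E+E^\top+R$. Subtracting this from $\widehat\Omega+\widehat\Omega^\top$ leaves $\Omega-R$. ∎

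The next lemma shows that the search over conditioning sets contributes an error of order $\delta^2$. A direct union bound would give $\delta$.

**Lemma 8 (All conditioning sets at once).** For each link with sites $u,v$,

$$\mathbb P\Big(\mathcal E_2\cap\Big\{\max_{|S|\le\Delta}|\widehat\Gamma^{(2)}_{uv\cdot S}-\Gamma_{uv\cdot S}|\ge\bar w/2\Big\}\Big)\le Ce^{-cnw^2}.$$

*Proof.* **Step 1: Linearization.** Write $\widehat\Gamma=\widehat\Gamma^{(2)}=\Gamma+\Xi$. Given $S$, let $b_u$ be the coefficient vector of the population residual of $x_u$ on $x_S$. It is supported on $S\cup\{u\}$, with $b_u(u)=1$ and $(\Gamma b_u)_S=0$. Since $b_u^\top\Gamma b_u\le\Lambda$, we have $\|b_u\|\le\Lambda$. Define $b_v$ in the same way.

A sample partial covariance is unchanged by subtracting linear combinations of $x_S$ from either variable. Hence

$$\widehat\Gamma_{uv\cdot S}-\Gamma_{uv\cdot S}=b_u^\top\Xi b_v-(\Xi b_u)_S^\top\,\widehat\Gamma_{SS}^{-1}\,(\Xi b_v)_S.$$

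On $\mathcal E_2$ we have $\widehat\Gamma_{SS}\succeq I/(2\Lambda)$. The last term is then at most $C\delta^2\le\bar w/4$ in absolute value, for all $S$.

**Step 2: Localization.** For $\ell\ge1$, join sites $l,l'\in\mathcal V$ when $|\Gamma_{ll'}|>2^{-\ell}$. Rows of $\Gamma$ have norm at most $\Lambda$, so this graph has degree at most $\Lambda^24^\ell$. Let $N_\ell(u)$ be its ball of radius $\Delta$ around $u$. These sets increase with $\ell$, do not depend on $S$, and have size at most $C4^{\ell\Delta}$.

In the subgraph induced on $S\cup\{u\}$, let $F_1\subseteq N_\ell(u)$ be the component of $u$, and let $F_2\subseteq S$ be the rest. The equation $(\Gamma b_u)_{F_2}=0$ reads

$$(b_u)_{F_2}=-\Gamma_{F_2F_2}^{-1}\Gamma_{F_2F_1}(b_u)_{F_1}.$$

Entries of $\Gamma_{F_2F_1}$ have magnitude at most $2^{-\ell}$. Thus $|b_u(l)|\le C2^{-\ell}$ for every $l\notin N_\ell(u)$, and likewise for $v$.

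**Step 3: Union bound by level.** If $\ell$ is the first level with $(l,l')\in N_\ell(u)\times N_\ell(v)$, Step 2 gives $|b_u(l)b_v(l')|\le C2^{-\ell}$. If there is no such level, the product is zero. At most $(\Delta+1)^2$ products are nonzero, so

$$\max_S|b_u^\top\Xi b_v|\le C\sup_{\ell\ge1}\,2^{-\ell}\max_{(l,l')\in N_\ell(u)\times N_\ell(v)}|\Xi_{ll'}|.$$

By (4), the right side exceeds $\bar w/8$ with probability at most $\sum_{\ell\ge1}C16^{\ell\Delta}e^{-c2^\ell nw^2}\le Ce^{-cnw^2}$. ∎

**Lemma 9 (Cancellation of odd statistics).** Let $U_1,\dots,U_m,V_1,\dots,V_m\in\mathbb R^n$ be jointly centered Gaussian, with joint covariance of norm at most $L$. Put $Z_{\alpha\beta}=\langle U_\alpha,V_\beta\rangle/n$. Let $\phi$ be odd and $C^2$, with $|\phi'|\le\lambda$ and $|\phi''|\le\lambda^2\le n$. For any $\mathcal F\subseteq[m]^2$, the matrix $M=(\mathbb E[\phi(Z_e)\phi(Z_{e'})])_{e,e'\in\mathcal F}$ satisfies

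$$\|M\|_F\le C_L\,m+\lambda^2\sum_{e\in\mathcal F}(\mathbb EZ_e)^2,$$

where $C_L$ depends only on $L$.

*Proof.* Fix $\beta$ and write $V=V_\beta$. Decompose $U_\alpha=\mu_\alpha+\widetilde U_\alpha$ with $\mu_\alpha=\mathbb E[U_\alpha\mid V]$. The family $\widetilde U$ is independent of $V$ and has covariance norm at most $L$. The stacked vector $\mu=(\mu_\alpha)_\alpha$ has covariance of norm at most $L$ and rank at most $n$. Thus

$$\mathbb E\|\mu\|^2\le Ln,\qquad\mathbb E\|\mu\|^4\le3L^2n^2.$$

The same two bounds hold for $V$ and for each $U_\alpha$. Write $Z_{\alpha\beta}=z_\alpha+\zeta_\alpha$, where $z_\alpha=\langle\mu_\alpha,V\rangle/n$ and $\zeta_\alpha=\langle\widetilde U_\alpha,V\rangle/n$.

**Step 1: Means.** Oddness gives $\mathbb E[\phi(\zeta_\alpha)\mid V]=0$, so $|\mathbb E[\phi(Z_{\alpha\beta})\mid V]|\le\lambda|z_\alpha|$. Therefore

$$(\mathbb E\phi(Z_{\alpha\beta}))^2\le\lambda^2\big[(\mathbb EZ_{\alpha\beta})^2+\operatorname{Var}z_\alpha\big].$$

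Wick's formula gives

$$\operatorname{Var}\langle\mu_\alpha,V\rangle\le\operatorname{tr}(\operatorname{Cov}\mu_\alpha\operatorname{Cov}V)+\|\operatorname{Cov}(\mu_\alpha,V)\|_F^2\le2L\,\mathbb E\|\mu_\alpha\|^2.$$

Hence $\sum_\alpha\operatorname{Var}z_\alpha\le2L^2/n$. Summing over $\beta$,

$$\sum_{e\in\mathcal F}(\mathbb E\phi(Z_e))^2\le\lambda^2\sum_{e\in\mathcal F}(\mathbb EZ_e)^2+2L^2m.\tag{5}$$

**Step 2: Covariances.** For a real matrix $a$, let $H=\sum_{\alpha,\beta}a_{\alpha\beta}\phi(Z_{\alpha\beta})$. Then

$$n\nabla_{V_\beta}H=\sum_\alpha a_{\alpha\beta}f(U_\alpha),\qquad f(u)=\phi'(\langle u,V\rangle/n)\,u.$$

We bound the variance and the mean of this sum conditionally on $V$.

The Jacobian of $f$ is $\phi'I+\phi''uV^\top/n$. Its squared Frobenius norm at $U_\alpha$ has expectation at most $2\lambda^2n+6L^2\lambda^4\le C_Ln^2$. Apply the Poincaré inequality in $\widetilde U$ to each coordinate of the sum. The expected total conditional variance is at most $C_Ln^2\sum_\alpha a_{\alpha\beta}^2$.

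Since $\phi'$ is even, $\mathbb E[\phi'(\zeta_\alpha)\widetilde U_\alpha\mid V]=0$. Consequently,

$$\mathbb E[f(U_\alpha)\mid V]=\mu_\alpha\,\mathbb E[\phi'(Z_{\alpha\beta})\mid V]+\mathbb E\big[(\phi'(z_\alpha+\zeta_\alpha)-\phi'(\zeta_\alpha))\,\widetilde U_\alpha\mid V\big].$$

The first term has norm at most $\lambda\|\mu_\alpha\|$. Testing against a unit vector shows that the second has norm at most $\lambda^2|z_\alpha|\sqrt L$. It follows that

$$\mathbb E\sum_\alpha\|\mathbb E[f(U_\alpha)\mid V]\|^2\le2\lambda^2\,\mathbb E\|\mu\|^2+2L\lambda^4n^{-2}\,\mathbb E\big[\|\mu\|^2\|V\|^2\big]\le C_Ln^2.$$

By Cauchy–Schwarz, the conditional mean of the sum has expected squared norm at most $C_Ln^2\sum_\alpha a_{\alpha\beta}^2$.

Together these bounds give $\mathbb E\|\nabla_{V_\beta}H\|^2\le C_L\sum_\alpha a_{\alpha\beta}^2$. The same argument applies with $U$ and $V$ exchanged. A second use of the Poincaré inequality yields $\operatorname{Var}H\le C_L\|a\|_F^2$.

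**Step 3: Assembly.** The covariance matrix of $(\phi(Z_e))_{e\in\mathcal F}$ has operator norm at most $C_L$ and at most $m^2$ rows. Its Frobenius norm is thus at most $C_Lm$. The matrix $M$ is this covariance plus a rank-one matrix whose Frobenius norm is the left side of (5). ∎

The last lemma supplies both lower bounds in (2).

**Lemma 10 (Hiding in a pool).** Let $\nu_0,\nu_1$ be laws of $(X,Y_1,\dots,Y_s)$, and let $\nu_*=\mu\otimes\gamma^{\otimes s}$ be a product law. Suppose $\nu_1-\nu_0=f\cdot\nu_*$ with $f\in L^2(\nu_*)$. Assume, for some $1\le p\le s$, that

- (a) $\nu_1\ge\nu_*/3$;
- (b) $\nu_0$ and $\nu_1$ give the same law to $(Y_1,\dots,Y_s)$, and the same law to $(X,Y_I)$ whenever $|I|<p$.

Define $Q_b$ by drawing $N$ independent units from $\nu_b$ and $F\ge s$ extra independent $Y$'s from $\gamma$. Output $X_1,\dots,X_N$ in order, followed by all the $Y$'s in uniformly random order. Then

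$$\mathrm{TV}(Q_0,Q_1)\le\sqrt{3N}\,(s^2/F)^{p/2}\,\|f\|_{L^2(\nu_*)}.$$

*Proof.* Take a test function $\Phi$ with $|\Phi|\le1/2$. After averaging over the shuffle, we may assume that it is symmetric in all the $Y$'s. Let $\mathbb E_t$ denote expectation when the units have law $\nu_t=(1-t)\nu_0+t\nu_1$.

By (a), a unit from $\nu_t$ can be generated as follows. With probability $t/3$, call it *blank* and draw it from $\nu_*$. Otherwise draw it from the remaining law. Let $\mathcal B$ be the set of blank units, and let $\mathbf Y_a$ be the $Y$'s of unit $a$. The product rule gives, for $t>0$,

$$\frac{d}{dt}\mathbb E_t\Phi=\sum_a\mathbb E_t\big[\Phi f(X_a,\mathbf Y_a)\mid a\in\mathcal B\big]=\frac3t\,\mathbb E_t\Big[\Phi\sum_{a\in\mathcal B}f(X_a,\mathbf Y_a)\Big].$$

Condition on $\mathcal B$. Call a $Y$ *free* if it is extra or belongs to a blank unit. There are at least $F$ free $Y$'s, and they are i.i.d. and independent of everything else. Permuting them preserves both the joint law and $\Phi$. We may therefore replace $f(X_a,\mathbf Y_a)$ by $\bar f_a$, the average of $f(X_a,\cdot)$ over all ordered $s$-tuples of distinct free $Y$'s.

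By (b), under $\nu_*$ the function $f$ has mean zero given all the $Y$'s. Hence the $\bar f_a$, $a\in\mathcal B$, are orthogonal. It also has mean zero given $X$ and fewer than $p$ of the $Y$'s. Hence two terms of $\bar f_a$ are orthogonal unless their tuples share at least $p$ indices. This happens for a fraction at most $\binom sp(s/F)^p\le(s^2/F)^p$ of the pairs of tuples. Since $\mathbb E|\mathcal B|=Nt/3$,

$$\mathbb E_t\Big(\sum_{a\in\mathcal B}\bar f_a\Big)^2\le\frac{Nt}3\,(s^2/F)^p\,\|f\|^2.$$

Cauchy–Schwarz gives $|\frac d{dt}\mathbb E_t\Phi|\le\frac12\sqrt{3N/t}\,(s^2/F)^{p/2}\|f\|$. Integrate over $t\in[0,1]$ and take the supremum over $\Phi$. ∎

### A.3 Proof of Theorem 1 (Accuracy of Signed Labels)

By Lemma 6, we may take the blocks to be independent at a cost of $d^{-2}$ in probability. Failure of $\mathcal E_1$ or $\mathcal E_2$ costs another $2d^{-2}$. Condition on a first block in $\mathcal E_1$, and let $q=Ce^{-cnw^2}$ for suitable constants.

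**Step 1: One pair.** Fix $(i,j)$. We use Lemma 8 and the facts on adjacent and nonadjacent links in A.1. Outside a part of $\mathcal E_2$ of probability at most $q/2$, the links of $(i,j)$ that pass the screen are exactly its adjacent links.

By Lemma 7, every $\theta_e^{(b)}$ has bias at most $\bar w/4$, and $y$ has covariance norm at most $C$. By (4), except with probability $q/2$, all $2(K+1)$ replicate statistics of the pair lie within $\bar w/2$ of their targets $\Omega_{uv}$. For an adjacent link, (3) then shows that both factors $\psi$ equal $\operatorname{sign}\Omega_{uv}$. Hence

$$\mathbb P\big(\mathcal E_2\cap\{\widehat A_{ij}\ne A_{ij}\}\big)\le q,\tag{6}$$

which proves the last claim of the theorem.

**Step 2: Near pairs.** Call $(i,j)$ *near* if one of its links joins sites that are adjacent or share a child, and *far* otherwise. There are at most $\Delta^2d$ near pairs. For $a\in[-1,1]^{d\times d}$, (6) gives

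$$\mathbb E\Big[\mathbf 1_{\mathcal E_2}\Big|\sum_{\text{near}}a_{ij}(\widehat A_{ij}-A_{ij})\Big|\Big]\le2\Delta^2dq.$$

**Step 3: Far pairs.** Let $\mathcal F$ be the set of links of far pairs. For such a link, $A_{ij}=0$ and $\Omega_{uv}=\widehat\Omega_{uv}=\widehat\Omega_{vu}=0$. So $\theta_e^{(b)}=-Z_e^{(b)}$ and $\mathbb EZ_e^{(b)}=R_{uv}$. Summing down the $d$ columns of $R$ at time $0$,

$$\sum_{e\in\mathcal F}(\mathbb EZ^{(b)}_e)^2\le d\,\|R\|^2\le Cd\,\delta^4\le Cd\,w^2.$$

Apply Lemma 9 with $\phi(z)=\psi(z/\bar w)$, $\lambda=C/w$, $m=(K+1)d$, and $U_{(r,i)}=V_{(r,i)}=(y_{t-r,i})_{t\in\text{block}}$. Each coordinate of $y$ is used at most $2(K+1)$ times, so $L\le C$. We obtain $\|M\|_F\le Cd$. By stationarity, $M$ is the same for blocks 3 and 4.

Let $I_e$ indicate that the screen selects link $e$, and put $a_e=a_{ij}$. Lemma 8 gives $\mathbb E[\mathbf 1_{\mathcal E_2}I_e]\le q$ for $e\in\mathcal F$. Since

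$$\sum_{\text{far}}a_{ij}\widehat A_{ij}=\sum_{e\in\mathcal F}a_eI_e\,\phi(Z_e^{(3)})\,\phi(Z_e^{(4)}),$$

independence of blocks 2, 3 and 4 yields

$$\mathbb E\Big[\mathbf 1_{\mathcal E_2}\Big(\sum_{\text{far}}a_{ij}\widehat A_{ij}\Big)^2\Big]=\sum_{e,e'\in\mathcal F}a_ea_{e'}\,\mathbb E[\mathbf 1_{\mathcal E_2}I_eI_{e'}]\,M_{ee'}^2\le q\,\|M\|_F^2\le Cqd^2.$$

**Step 4: Assembly.** Steps 2 and 3 give $\mathbb E[\mathbf 1_{\mathcal E_2}|\langle a,\widehat A-A\rangle|]\le Cd\,e^{-cTw^2}$. Markov's inequality and a union bound over $a_1,\dots,a_G$ finish the proof. ∎

### A.4 Proof of Theorem 2 (All Real or All Spurious)

**Step 1: One unit.** For $k\in\{0,2,3\}^3$, consider a centered Gaussian vector $(x_i,x_j,y_1,y_2,y_3)$ with unit variances, independent $y_l$, and

$$\operatorname{Cov}(x_i,x_j)=5w,\qquad\operatorname{Cov}(x_i,y_l)=\operatorname{Cov}(x_j,y_l)=\sqrt{k_lw}.$$

Put $|k|=k_1+k_2+k_3$ and $\zeta=\sum_l\sqrt{k_lw}\,y_l$. The vector is generated by

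$$x_i=\zeta+\xi_i,\qquad x_j=\beta x_i+(1-\beta)\zeta+\xi_j,\qquad\beta=\frac{(5-|k|)w}{1-|k|w},$$

with noise variances $1-|k|w$ and $(1-|k|w)(1-\beta^2)$. Let $\pi_k$ be the law of $T$ independent copies. Define

- $\nu_1$ as the uniform mixture of $\pi_k$ over $k\in\{(0,0,0),(2,2,2),(3,3,3)\}$;
- $\nu_0$ as the uniform mixture of $\pi_k$ over the permutations of $(0,2,3)$.

The edge $i\to j$ is always present under $\nu_1$ and always absent under $\nu_0$.

**Step 2: Membership in the class.** Take a disjoint union of such units and isolated standard Gaussian variables, with no lagged edges. Degrees are at most $4$. Also $\|W_0\|=O(\sqrt w)$ and $D_{jj}=1-O(w)$, so conditions 1 and 2 hold for small $w_0$.

For condition 3, sites outside a unit are independent of it and can be ignored. All off-diagonal covariances are $O(\sqrt w)$. An edge from $y_l$ therefore has partial covariance $\sqrt{k_lw}+O(w)\ge w$, whatever the conditioning set. The partial covariance of $x_i,x_j$ given $y_I$ is $(5-\sum_{l\in I}k_l)w$. Under $\nu_1$ the sum lies in $\{0,2,3,4,6,9\}$, so this has magnitude at least $w$. Conditional variances are at most $1$, and condition 3 follows.

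**Step 3: Hiding.** Let $X$ be the observations of $(x_i,x_j)$ and $Y_l$ those of $y_l$. Apply Lemma 10 with $s=3$, $p=2$, $\nu_*=\pi_{(0,0,0)}$ and $F=d-5N\ge d/2$. The shuffle only relabels variables, so $Q_0$ and $Q_1$ are mixtures of models in the class.

Condition (a) is immediate. For (b), the $Y_l$ are independent standard Gaussian vectors under every $\pi_k$. The law of $(X,Y_l)$ depends only on $k_l$, which is uniform on $\{0,2,3\}$ under both mixtures.

The pair $(x_i,x_j)$ depends on the $y_l$ only through the correlation $\rho$ between $x_i+x_j$ and $\zeta$, where

$$\rho^2=\frac{4|k|w}{2+10w}\le18w.$$

The density of a bivariate Gaussian relative to the product of its marginals has second moment $(1-\rho^2)^{-1}$. Thus $\|d\pi_k/d\nu_*\|^2\le(1-18w)^{-T}\le e^{20wT}$, and $\|f\|\le2e^{10wT}$. Lemma 10 gives

$$\mathrm{TV}(Q_0,Q_1)\le\sqrt{3d/10}\cdot\frac{18}d\cdot2e^{10wT}\le20\,d^{-1/2}e^{10wT}.\qquad∎$$

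**Remark 1 (Lagged edges and equal variances).** The obstruction does not come from Markov equivalence. If $K\ge2$, place the $y_l$ at time $t-2$, $x_i$ at time $t-1$ and $x_j$ at time $t$. Every edge is then oriented by time, and the bound holds with $T+2$ in place of $T$. Separately, dividing each variable by its noise standard deviation gives an equal-variance model with the same graph and the same standardized sample. So the bound also covers equal-variance models observed after standardization, as in [1].

### A.5 Proof of Theorem 3 (Sample Complexity)

**Step 1: Upper bound.** Apply Theorem 1 with $(a_g)_{ij}=(1-2P_{ij})\mathbf 1\{(i,j)\in\mathcal G_g\}$ and $h=\varepsilon d/G$. The failure probability is at most $3d^{-2}+CG^2\varepsilon^{-1}e^{-cTw^2}$, which is below $1/4$ at the stated sample size.

**Step 2: The term $w^{-1}\log d$.** Take $N=\lfloor d/10\rfloor$ in Theorem 2, and let $P$ be the symmetric indicator of the $N$ pairs. Adding the group estimates gives the total error to within $d/25<N/2$.

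Under $Q_0$, each unit has one false and four missing adjacencies. Each is counted twice, so the total error is $10N$. Under $Q_1$, the total error is $12\cdot\mathrm{Bin}(N,2/3)$, with mean $8N$ and variance $32N$. It exceeds $9N$ with probability at most $32/N$.

Comparing a successful audit with $9.5N$ therefore shows that $\mathrm{TV}(Q_0,Q_1)\ge1/2-32/N$. For $d\ge d_0$, Theorem 2 forces $T>(\log d)/(40w)$.

**Step 3: The term $w^{-2}\log(G/\varepsilon)$.** Let $P=0$, and let group 1 consist of $\lceil d/G\rceil$ columns. Choose $N=\lfloor2\varepsilon d/G\rfloor+1$ of these columns. Apply Lemma 10 with $s=p=1$ and $F=d-2N\ge d/2$, taking the $X_a$ to be the chosen variables. Under $\nu_1=\nu_*$, the series $X$ and $Y$ are independent standard white noises. Under $\nu_0$ they have instantaneous correlation $w$. All the resulting models lie in $\mathcal M(d,w)$, and

$$\|f\|^2=(1-w^2)^{-T}-1\le e^{2w^2T}-1.$$

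We have $\mathrm{err}_1=0$ under $Q_1$ and $\mathrm{err}_1\ge N>2\varepsilon d/G$ under $Q_0$. A successful audit requires $\mathrm{TV}(Q_0,Q_1)\ge1/2$, and so

$$\frac14\le\frac{6N}d\,\big(e^{2w^2T}-1\big).$$

Since $\varepsilon/G\ge d^{-2}$, we have $N/d\le3\sqrt{\varepsilon/G}$. Therefore

$$2w^2T\ge\log\Big(1+\tfrac1{72}\sqrt{G/\varepsilon}\Big)\ge\tfrac1{144}\log(G/\varepsilon).$$

Steps 2 and 3 together give the lower bound in (2).

**Step 4: One entry.** The upper bound is the last claim of Theorem 1. Theorem 2 with $N=1$ gives the lower bound $c\,w^{-1}\log d$. The model with one edge of correlation $w$ has KL divergence at most $Tw^2$ from the empty model, so Pinsker's inequality gives the lower bound $c\,w^{-2}$. ∎

### A.6 Proof of Corollary 4 (Calibration)

Apply Theorem 1 with $(a_g)_{ij}=(u_{ij}/\bar u)\mathbf 1\{(i,j)\in\mathcal G_g\}$ and $h=\varepsilon d/G$. With probability at least $3/4$, simultaneously for all $\tau$,

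$$|\mathcal H(\widehat A,\tau)-\mathcal H(A,\tau)|=\bar u\,\Big|\sum_g\tau_g\langle a_g,\widehat A-A\rangle\Big|\le\bar u\,\tau_{\max}\,\varepsilon d.$$

Use this bound at $\widehat\tau$ and at any competitor, together with the optimality of $\widehat\tau$. ∎

### A.7 Proof of Proposition 5 (Negative Labels)

For each model, take the prior $P=A$. Its error is $0$. Because $\widetilde A$ has entries in $[0,1]$, the plug-in value is $\sum_{i\ne j}|\widetilde A_{ij}-A_{ij}|$. This sum is therefore at most $d/25$ with probability at least $3/4$. What remains is a standard approximate-recovery argument [5].

Let $N=\lfloor d/2\rfloor$ and let $\pi$ be a uniform permutation of $[N]$. Join variable $a$ to variable $N+\pi(a)$ with correlation $w$. Let $\widehat\pi(a)$ maximize $\widetilde A_{a,N+b}$ over $b\in[N]$. Each $a$ with $\widehat\pi(a)\ne\pi(a)$ contributes at least $1$ to the sum above. So with probability at least $3/4$, at least $k=\lfloor N/2\rfloor$ values of $\widehat\pi$ are correct.

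If the data came instead from the empty model, independently of $\pi$, this event would have probability at most $\binom Nk(N-k)!/N!=1/k!$. The KL divergence between the two joint laws of $\pi$ and the data is $-\frac{NT}2\log(1-w^2)\le NTw^2$. The data-processing inequality gives

$$NTw^2\ge\tfrac34\log k!-\log2,$$

and hence $T\ge c\,w^{-2}\log d$. ∎
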